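# Worst-Case Optimal Doubly Constrained Beamforming: An Exact Solution for One Ellipsoid and NP-Hardness for Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—Beck and Eldar showed how to compute the robust Capon beamformer when the steering vector has a prescribed norm and lies in an ellipsoid. This set is nonconvex, and the resulting weights need not be robust over it: in one of their own examples, the worst-case signal-to-interference-plus-noise ratio (SINR) is zero. We solve the worst-case SINR problem itself, for any positive definite covariance matrix. Its value equals that of the Capon dual with one added constraint, namely that a matrix has at most one positive eigenvalue. The identity holds for every compact set described by a convex condition on three complex Hermitian forms with a positive definite combination. For rational data, it yields the optimal value exactly, and weights of any prescribed accuracy, in polynomial time. We also show that one ellipsoid is the limit. With the norm constraint and two ellipsoids, computing the optimal worst-case SINR is NP-hard. With three, it is NP-hard to approximate even within a factor exponential in the number of sensors.

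**Index Terms**—Computational complexity, inertia, robust Capon beamforming, S-lemma, strong duality, worst-case SINR.

## I. INTRODUCTION

An array of $n$ sensors observes $s(t)a+e(t)$, where $s(t)$ is the desired signal, $a\in\mathbb C^n$ is its steering vector, and the interference and noise $e(t)$ have covariance $R\succ0$. For unit signal power, weights $w$ achieve the SINR $|w^*a|^2/w^*Rw$. When $a$ is known, the best choice is $w=R^{-1}a$.

When $a$ is only known to lie in a compact set $U$, the natural objective is the guaranteed SINR:

$$
\text{(WC)}\qquad v=\max_{w\ne0}S(w),\qquad S(w)=\min_{a\in U}\frac{|w^*a|^2}{w^*Rw}. \tag{1}
$$

Robust Capon methods [1]–[3] instead take $w=R^{-1}\hat a$, where $\hat a$ solves

$$
v_{\rm C}=\min_{a\in U}a^*R^{-1}a. \tag{2}
$$

Problem (2) is (1) with the maximum and minimum exchanged, so $v\le v_{\rm C}$. For convex $U$ the exchange loses nothing, and (WC) reduces to convex optimization [4]–[6].

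Our starting point is the set

$$
U=\{a:\ \|a\|^2=n,\ (a-a_0)^*D(a-a_0)\le\epsilon\},\qquad D\succeq0. \tag{3}
$$

Li, Stoica, and Wang [3] solved (2) over this set for $D=I$. Beck and Eldar [1] solved it for every $D$ by a semidefinite program (SDP), obtaining the generalized doubly constrained robust (GDCR) beamformer. Since (3) is nonconvex, these results do not solve (WC). As we show in Section V, the second example of [1] has $v_{\rm C}=0.9377$ and $v=0.8$, while the GDCR weights have $S(w)=0$.

The closest work on (WC) is that of Huang, Fu, Vorobyov, and Luo [7], who consider a similarity constraint together with two-sided norm bounds. They dualize the inner minimization to obtain a quadratic matrix inequality, relax it, and characterize when the relaxation has a rank-one solution. In the remaining cases they use an iteration whose output may be suboptimal. To our knowledge, the complexity of (WC) over (3) has remained unsettled.

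We prove the following for sets consisting of the norm constraint and a given number of ellipsoids, with rational data.

| Ellipsoids | Optimal worst-case SINR $v$ |
|---|---|
| One | Computable exactly in polynomial time |
| Two | NP-hard to compute |
| Three | NP-hard to approximate within $2^{\pi(n)}$, for every fixed polynomial $\pi$ |

The positive result follows from an exact dual of (WC) in three real variables. It also covers two-sided norm bounds. Max-min beamforming is known to be NP-hard for an arbitrarily long list of steering vectors [8], whereas our negative results use only three or four quadratic constraints. With so few constraints, one can still solve (2), or evaluate $S(w)$ for a given $w$, to any prescribed tolerance in polynomial time [9].

Two limitations should be noted. The polynomial bound relies on real algebraic geometry in fixed dimension, and we do not optimize its exponent. The hard instances involve exponentially large numbers, and their ellipsoids need not be centered on the sphere. In particular, we leave open whether the two-ellipsoid problem has an approximation scheme.

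Section II introduces the general model. Section III establishes strong duality and the polynomial-time solution, and Section IV proves the hardness results. Section V specializes the solution to (3) and gives examples.

We write $A\succeq B$ ($A\succ B$) when $A-B$ is positive semidefinite (definite), and $n_+(A)$ for the number of positive eigenvalues of a Hermitian matrix $A$. A semicolon stacks entries in a column. A complex number is called rational if its real and imaginary parts are.

## II. PROBLEM FORMULATION AND MATHEMATICAL BACKGROUND

Let $A_1,A_2,A_3$ be $N\times N$ Hermitian matrices, let $B\in\mathbb C^{n\times N}$, and let $C\subset\mathbb R^3$ be compact and convex. Consider

$$
U=\{Bx:\ x\in\mathbb C^N,\ F(x)\in C\},\qquad F(x)=(x^*A_1x;\ x^*A_2x;\ x^*A_3x). \tag{4}
$$

For $p\in\mathbb R^3$, put

$$
A(p)=\sum_jp_jA_j,\qquad h(p)=\min_{c\in C}p^Tc.
$$

Thus $x^*A(p)x\ge h(p)$ whenever $F(x)\in C$. In Sections II and III we assume that $U\ne\emptyset$ and that $A(p^0)\succ0$ for some $p^0$.

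Multiplying a steering vector by a unimodular scalar does not change its SINR. Up to such factors, (4) includes the following sets.

1) *Norm bounds $n_1\le\|a\|^2\le n_2$ and one ellipsoid.* Take $x=(a;t)$, $B=[I\ \ 0]$, and
$$
F(x)=\big((a-ta_0)^*D(a-ta_0);\ \|a\|^2;\ |t|^2\big),\qquad C=[0,\epsilon]\times[n_1,n_2]\times\{1\}. \tag{5}
$$

2) *Norm bounds, a sector constraint $a^*\Gamma a\le\Delta$, and a ball $\|a-a_0\|^2\le\epsilon$.* Following the phase argument of [10], take $B=I$ and $F(a)=(\|a\|^2;a^*\Gamma a;|a_0^*a|^2)$. The ball becomes the convex condition $c_1+\|a_0\|^2-\epsilon\le2\sqrt{c_3}$. Redundant bounds make $C$ compact.

We need two known facts. The first is a version of the complex S-lemma [1], [11], whose proof we include because no strict feasibility is assumed.

**Lemma II.1 (Complex S-Lemma):** Let $G$ be Hermitian and let $\gamma<\min\{x^*Gx:F(x)\in C\}$. Then there is a $p$ with $A(p)\preceq G$ and $h(p)>\gamma$.

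*Proof:* For $c\in C$, the set of $X\succeq0$ with $\operatorname{tr}(A_jX)=c_j$, $j=1,2,3$, is compact. Suppose that a member $X=VV^*$ has rank $r\ge2$, where $V$ has $r$ columns. Since $r^2>3$, some nonzero Hermitian $Y$ satisfies $\operatorname{tr}(V^*A_jVY)=0$ for all $j$. Both matrices $V(I\pm tY)V^*$ then lie in the set for small $t$. Hence its extreme points have rank at most one, and $\operatorname{tr}(GX)>\gamma$ throughout the set.

It follows that $C\times\{\gamma\}$ is disjoint from the convex cone

$$
\{(\operatorname{tr}A_1X;\ \operatorname{tr}A_2X;\ \operatorname{tr}A_3X;\ \operatorname{tr}GX+t):X\succeq0,\ t\ge0\},
$$

which is closed because $A(p^0)\succ0$. Strict separation gives $p$ and a scalar $\kappa\ge0$ with $A(p)\preceq\kappa G$ and $h(p)>\kappa\gamma$. Since $U\neq\emptyset$, we have $\kappa\ne0$, and we may divide by it. ∎

**Lemma II.2 (Reverse Cauchy–Schwarz Inequality):** If $n_+(A)\le1$ and $x^*Ax>0$, then $|x^*Az|^2\ge(x^*Ax)(z^*Az)$ for all $z$.

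*Proof:* Otherwise the $2\times2$ matrix $[x\ z]^*A[x\ z]$ would be positive definite. ∎

## III. STRONG DUALITY AND OPTIMALITY CONDITIONS

From now on, $G=B^*R^{-1}B$. By Lemma II.1,

$$
v_{\rm C}=\sup\{h(p):A(p)\preceq G\}. \tag{6}
$$

The dual of (WC) has one more constraint:

$$
\text{(D)}\qquad \sup\{h(p):\ A(p)\preceq G,\ \ n_+(A(p))\le1\}. \tag{7}
$$

Call a feasible $p$ *strictly feasible* if $A(p)\prec G$ and $\det A(p)\ne0$. Such points form an open set.

The next proof begins by dualizing the inner problem, as in [7], and then eliminates $w$ exactly. Eliminating a variable through an inertia condition is an idea familiar from robust control [12].

**Theorem III.1 (Strong Duality):** For the set (4), the value of (D) is $v$. The value is unchanged if $p$ is required to be strictly feasible.

*Proof:* If $p$ is feasible, then $p-tp^0$ is strictly feasible for all small $t>0$. Since $h$ is continuous, the second assertion follows.

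Let $w$ solve (WC), with $w^*Rw=1$, and let $\gamma<v$. Lemma II.1, applied to $B^*ww^*B$, gives $p$ with

$$
h(p)>\gamma,\qquad A(p)\preceq B^*ww^*B .
$$

The matrix on the right has rank at most one, so $n_+(A(p))\le1$. Also $ww^*\preceq R^{-1}$, so $A(p)\preceq G$. Hence the value of (D) is at least $v$.

Conversely, let $p$ be strictly feasible and put $A=A(p)$. We must show that $h(p)\le v$, and may assume $h(p)>0$. Then $A$ has one positive and $N-1$ negative eigenvalues. Consider

$$
\begin{pmatrix}R&B\\B^*&A\end{pmatrix}.
$$

The Schur complement of $R$ is $A-G\prec0$, so this matrix has $N$ negative eigenvalues. The Schur complement of $A$ must therefore have a negative eigenvalue. Choose any $w$ with

$$
w^*(R-BA^{-1}B^*)w<0, \tag{8}
$$

and put $x=A^{-1}B^*w$. Then $x^*Ax>w^*Rw>0$. Whenever $F(z)\in C$, Lemma II.2 gives

$$
|w^*Bz|^2=|x^*Az|^2\ge(x^*Ax)(z^*Az)\ge(w^*Rw)\,h(p). \tag{9}
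$$

Thus $S(w)\ge h(p)$. ∎

**Theorem III.2 (Optimality Conditions):** Suppose that $v>0$ and that $p$ solves (D).

1) There is an $x$ with $(G-A(p))x=0$ and $Bx\ne0$. For every such $x$, the vector $w=R^{-1}Bx$ solves (WC).

2) If $p$ also solves (6), then every solution $\hat a$ of (2) gives worst-case optimal weights $R^{-1}\hat a$. Otherwise, no weights guarantee the SINR $v_{\rm C}$.

*Proof:* Put $A=A(p)$. If no such $x$ exists, then $\ker(G-A)\subseteq\ker G$. For small $t>0$ we then have $tA\preceq tG\preceq G-A$. This makes $(1+t)p$ feasible, contradicting optimality.

For any such $x$, we have $Ax=B^*w$ and $x^*Ax=w^*Rw>0$. Therefore (9) holds and $S(w)\ge v$.

If $p$ solves (6), then $v=v_{\rm C}$, and

$$
v\le\frac{|w^*\hat a|^2}{w^*Rw}\le\hat a^*R^{-1}\hat a=v.
$$

Equality in the Cauchy–Schwarz inequality makes $w$ proportional to $R^{-1}\hat a$. If $p$ does not solve (6), then $v=h(p)<v_{\rm C}$. ∎

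### A. Computing a Solution of (WC)

Problem (D) need not be convex, but it has three variables regardless of the size of the array.

We use the following consequences of cylindrical algebraic decomposition [13]. For first-order formulas over the reals with rational coefficients and a fixed total number of variables, quantifiers can be eliminated in time polynomial in the formula length and the degrees. If such a formula defines a nonempty open set, a rational point of that set can also be found in polynomial time.

**Theorem III.3 (Polynomial Solvability):** Let $R$, $B$, and the $A_j$ be rational. Let $C$ be given by a Boolean combination of rational polynomial inequalities of bounded degree. Then $v$ can be computed exactly, as a real algebraic number, in polynomial time. For any $\delta\in(0,1)$, a rational $w$ with $S(w)\ge(1-\delta)v$ can be computed in time polynomial in the input length and $\log(1/\delta)$.

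*Proof:* The statement "$p$ is strictly feasible and $h(p)>\gamma$" has a formula with a fixed number of variables:

- The condition $A(p)\prec G$ is positivity of the leading principal minors of $G-A(p)$.
- Put $\chi(p,t)=\det(tI-A(p))$. Nonsingularity and the inertia condition say that $\chi(p,0)\ne0$, and that $\chi(p,\cdot)$ has neither two distinct positive roots nor a multiple positive root.
- The condition $h(p)>\gamma$ says that $p^Tc>\gamma$ for every $c\in C$.

The determinants have degree at most $N$ and can be expanded in polynomial time by interpolation. By Theorem III.1, the set of $\gamma$ for which some $p$ satisfies this formula is $(-\infty,v)$. Quantifier elimination therefore determines $v$.

If $v=0$, every nonzero $w$ is optimal. Otherwise, choose a rational $\gamma\in[(1-\delta)v,v)$ of polynomial length. The corresponding set of points $p$ is open and nonempty, so we can find a rational member. Symmetric Gaussian elimination then gives a rational $w$ satisfying (8). By (9), $S(w)>\gamma$. ∎

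## IV. HARDNESS WITH ADDITIONAL ELLIPSOIDS

In this section an ellipsoid is a set $\{a:(a-a_j)^*D_j(a-a_j)\le\epsilon_j\}$ with rational data and $D_j\succ0$.

**Theorem IV.1 (Hardness):** Let the input be a rational $R\succ0$ and a nonempty intersection $U$ of the sphere $\|a\|^2=n$ with ellipsoids.

1) With two ellipsoids, deciding whether $v$ is at least a given rational number is NP-hard. This holds even if one ellipsoid is centered at the origin.

2) With three ellipsoids, approximating $v$ within a factor $2^{\pi(n)}$ is NP-hard for every fixed polynomial $\pi$.

A centered ellipsoid has the algebraic form of a sector constraint. Thus the second set in Section II becomes intractable when its ball is replaced by a general ellipsoid.

We reduce from PARTITION: given positive integers $s_1,\dots,s_l$, decide whether $\sum_j\pm s_j=0$ for some choice of signs. Let $L$ be the input length. Throughout the proof, $O(\cdot)$ hides factors bounded by $2^{\operatorname{poly}(L)}$. Until Section IV-E, these factors are independent of the small parameter $\rho$ introduced below.

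### A. A Quadratic Problem With One Concave Term

Quadratic programming with one negative eigenvalue is NP-hard [14]. We need a version with a gap, which we obtain by adapting Matsui's construction [15].

**Lemma IV.1:** In polynomial time one can construct a nonempty rational polytope

$$
P=\{x\in\mathbb R^m:b_j^Tx\le f_j,\ j=1,\dots,k\}
$$

and a rational function $q(x)=d^Tx-(c^Tx)^2$ with the following properties.

1) The inequalities include positive multiples of the bounds $0\le x\le1$. Moreover, $b_1=0$, $f_1=0$, and $f_j-b_j^Tx\le1$ on $P$ for all $j$.

2) If a partition exists, some $x^\circ\in P$ has $q(x^\circ)=0$ and $c^Tx^\circ\ge1$.

3) If no partition exists, then $q\ge3$ on $P$.

*Proof:* Use variables $x_i$ ($1\le i\le l$) and $x_{ij}$ ($j<i$) in $[0,1]$, subject to

$$
x_{ij}\ge x_i+x_j-1,\qquad \sum_is_i(2x_i-1)=0.
$$

The point $x_i=1/2$, $x_{ij}=1/4$ is feasible. Scaling the inequalities and adding a trivial one gives property 1. With $s=\sum_is_i$, define

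$$
c^Tx=s\sum_i9^ix_i,\qquad d^Tx=s^2\Big(\sum_i81^ix_i+2\sum_{j<i}9^{i+j}x_{ij}\Big).
$$

A partition gives binary values $x_i$, not all zero. Taking $x_{ij}=x_ix_j$ proves property 2.

For $x\in P$, put $\mu_i=\min(x_i,1-x_i)$. Then $x_i(1-x_i)\ge\mu_i/2$. The two lower bounds on $x_{ij}$ give $x_{ij}-x_ix_j\ge-\mu_i$. Since $\sum_{j<i}9^j\le9^i/8$,

$$
q(x)\ge\frac{s^2}{4}\sum_i81^i\mu_i.
$$

If there is no partition, rounding each $x_i$ to a nearest integer changes $\sum_i s_i(2x_i-1)$ by at least one. Hence $2s\sum_i\mu_i\ge1$, which proves property 3. ∎

### B. Constructing the Instance

We first build a compact set $U_0$, which is replaced by a set of the required form in Section IV-E. Take $\rho=2^{-\operatorname{poly}(L)}$ sufficiently small, and put

$$
\nu=\rho^2,\qquad\sigma=\rho^3,\qquad\tau=\rho^4.
$$

Let $\mathcal I=\{1,\dots,k,+,\infty\}$ and $n=k+4$. Write $a=(y;u)$, with $y=(y_0;y_1)$ and $u=(u_j)_{j\in\mathcal I}$. Define real numbers $\xi,\eta$ and a linear function $\ell$ by

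$$
y_1\bar y_0=\xi+i\eta,\qquad \ell=y_0+iy_1.
$$

Then $|\ell|^2=\|y\|^2-2\eta$. Set

$$
J=\begin{pmatrix}4/\sigma&-2+i\\-2-i&4\sigma\end{pmatrix}\succ0,\qquad
\Psi(y)=yy^*+\eta J=\begin{pmatrix}|y_0|^2+4\eta/\sigma&\xi-2\eta\\\xi-2\eta&|y_1|^2+4\sigma\eta\end{pmatrix}.
$$

Rows and columns of $2\times2$ matrices are indexed by $0,1$. Introduce

$$
E_j=\begin{pmatrix}1&j\sigma\\j\sigma&j^2\sigma^2\end{pmatrix}\ (0\le j\le k),\quad
E_+=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad
E_\infty=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad
E_-=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},
$$

and let $Z(a)=\Psi(y)-\sum_{j\in\mathcal I}|u_j|^2E_j$. Let $K$ consist of all $a$ for which $Z(a)$ is a nonnegative combination of $E_0$ and $E_-$. Equivalently,

$$
Z_{01}+Z_{11}=0,\qquad Z_{00}\ge2Z_{11}\ge0. \tag{10}
$$

The set $K$ is invariant under complex scaling and under a change of phase of any $u_j$. Define

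$$
U_0=\{a\in K:\ell=1\}.
$$

It contains the point $y=(1;0)$, $u=0$.

The Hermitian form $a^*\Phi a=2|\ell|^2-Z_{01}-Z_{11}$ expands as

$$
2|y_0|^2+|y_1|^2-\xi-(2+4\sigma)\eta+\sum_{j=1}^k(j\sigma+j^2\sigma^2)|u_j|^2+2|u_+|^2+|u_\infty|^2. \tag{11}
$$

It is positive definite because $1+(2+4\sigma)^2<8$. It equals $2$ on $U_0$, so $U_0$ is compact.

For $a\in U_0$, write $t_j=|u_j|^2$ for $j\in\mathcal I$, and $Z=t_0E_0+t_-E_-$. Then

$$
\Psi(y)=\sum_{j\in\mathcal I\cup\{0,-\}}t_jE_j,\qquad t_j\ge0. \tag{12}
$$

**Lemma IV.2:** On $U_0$ we have $\eta\ge0$ and $t_-=O(\eta/\sigma)$. For each $j=1,\dots,k$, we have $t_j\le2/\sigma$, and at least one of the following holds:

$$
t_j=O(\eta/\sigma),\qquad\text{or}\qquad 1-t_j\le O(\sigma^2+\eta/\sigma). \tag{13}
$$

*Proof:* The bound $t_j\le2/\sigma$ follows from (11). Choose $z=(\sqrt\sigma z_0;z_1/\sqrt\sigma)$ orthogonal to $y$, with $|z_0|^2+|z_1|^2=1$. Then $1\le z^*Jz\le7$, and (12) gives

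$$
\sum_jt_j\,z^*E_jz=\eta\,z^*Jz.
$$

Hence $\eta\ge0$, and every term on the left is at most $7\eta$. Since $E_-\succeq I/3$ and $\|z\|^2\ge\sigma$, the bound on $t_-$ follows.

For $0\le j\le k$ we have $z^*E_jz=\sigma|z_0+jz_1|^2$. Fix $j\in\{1,\dots,k\}$ and put $\kappa=1/(4k+4)$. If $|z_0+jz_1|\ge\kappa$, the first alternative in (13) holds.

Otherwise, $1\le|z_0|+|z_1|\le\kappa+(k+1)|z_1|$, so $|z_1|\ge2\kappa$. Therefore $|z_0+j'z_1|\ge\kappa$ for every integer $j'\ne j$. Also, $z^*E_+z$ and $z^*E_\infty z$ are at least $\kappa^2/\sigma$. All coefficients in (12) other than $t_j$ are thus $O(\eta/\sigma)$. Taking traces yields

$$
1=|\ell|^2\le\operatorname{tr}\Psi(y)=(1+j^2\sigma^2)t_j+O(\eta/\sigma),
$$

which gives the second alternative. ∎

We parametrize the weights by complex numbers $g$, $\theta$, and $\delta_j$ through

$$
w^*a=\varphi+\sum_{j\in\mathcal I}\delta_ju_j,\qquad \varphi=g(y_0-iy_1)-i\theta\ell.
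$$

Define $R$ by $w^*Rw=\min_{x\in\mathbb C^m}Q$, where

$$
\begin{aligned}
Q={}&\Big|g+\frac{\nu\tau}{2}d^Tx\Big|^2+(1-\nu)|\theta|^2+\frac\nu m\|x\|^2\\
&+\rho^{-24}\Big(|\theta-c^Tx|^2+|\delta_+|^2+|\delta_\infty|^2+\sum_{j=1}^k\big|\delta_j-2j\sigma(\theta+b_j^Tx-\tau f_jg)\big|^2\Big).
\end{aligned} \tag{14}
$$

This is a rational positive definite Hermitian form in $(g,\theta,\delta,x)$. Thus $R\succ0$ is rational and is obtained in polynomial time as a Schur complement.

A common phase rotation lets us assume $g\ge0$. With $e=g^2+|\theta|^2-1$, direct expansion gives

$$
H(y):=|\varphi|^2-|\ell|^2=e|\ell|^2+4g^2\eta+4g\xi\,\Re\theta+2g(|y_0|^2-|y_1|^2)\,\Im\theta. \tag{15}
$$

In this construction, the steering vectors with $y=(1;j\sigma)$ enforce the $j$th inequality of $P$. Those with $y=(1;0)$ and $y=(0;1)$ enforce $g^2+|\theta|^2\ge1$, which supplies the concave term of $q$.

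Let $v_0$ be the value of (WC) for $U_0$ and $R$, and put

$$
\gamma_1=\frac1{1+\frac32\nu\tau^2},\qquad\gamma_0=\frac1{1+2\nu\tau^2}.
$$

### C. Instances With a Partition

**Lemma IV.3:** If a partition exists, then $v_0\ge\gamma_1$.

*Proof:* Take $x=g\tau x^\circ$ and $\theta=g\tau c^Tx^\circ$, with $g>0$ chosen so that $g^2+\theta^2=1$. Choose $\delta$ to make the second line of (14) zero. By Lemma IV.1,

$$
0<\theta=O(\tau),\qquad g=1-O(\tau^2),\qquad 0\le\delta_j\le2j\sigma\theta\quad(1\le j\le k).
$$

Since $q(x^\circ)=0$ and $\|x^\circ\|^2\le m$,

$$
w^*Rw\le1+\nu\tau^2+O(\nu^2\tau^4). \tag{16}
$$

Fix $a\in U_0$. By (12), $\xi=2\eta+\sigma\sum_{j=1}^kjt_j+t_+-t_-$. Lemma IV.2 gives $\theta t_-=O(\rho\eta)$, so (15) implies

$$
H\ge3\eta+4g\theta\sigma\sum_{j=1}^kjt_j. \tag{17}
$$

We claim that, for $1\le j\le k$,

$$
2\delta_j\sqrt{t_j}\le4g\theta\sigma jt_j+\eta/k+O(\sigma\tau^2). \tag{18}
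$$

Under the first alternative in (13), the left side is $O(\tau\sqrt{\sigma\eta})$, and (18) follows from the arithmetic-geometric mean inequality. Under the second,

$$
2\delta_j\sqrt{t_j}\le2\delta_jt_j+\delta_j(1-t_j)\le4\theta\sigma jt_j+O(\sigma^3\tau+\tau\eta).
$$

Replacing $\theta$ by $g\theta$ costs $O(\tau^3)$, because $\sigma t_j\le2$. Both $\sigma^3\tau$ and $\tau^3$ are at most $\sigma\tau^2$, so (18) again follows.

Put $\Delta=\sum_{j=1}^k\delta_j\sqrt{t_j}$. The bounds $t_j\le2/\sigma$ give $\Delta^2=O(\sigma\tau^2)$. Combining (17) and (18),

$$
|\varphi|^2=1+H\ge(1+\Delta)^2-O(\sigma\tau^2).
$$

Hence $|w^*a|\ge|\varphi|-\Delta\ge1-O(\sigma\tau^2)$ on all of $U_0$. Together with (16) and $\sigma=\rho\nu$, this gives $1/S(w)\le1+\nu\tau^2(1+O(\rho))$. ∎

### D. Instances Without a Partition

**Lemma IV.4:** If no partition exists, then $v_0<\gamma_0$.

*Proof:* Suppose otherwise. Then there are $w$ and $x$, with $g\ge0$, such that $|w^*a|\ge1$ on $U_0$ and $Q\le1+2\nu\tau^2$. Each penalized expression in (14) has modulus $O(\rho^{12})$. Moreover, $x=O(1/\rho)$, both $g$ and $\theta$ are $O(1)$, and every $\delta_j$ is $O(\rho^2)$.

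The following points belong to $K$. Unlisted entries of $u$ are zero.

| Point | $y$ | Nonzero $t_j=\lvert u_j\rvert^2$ | $Z$ |
|---|---|---|---|
| (a) | $(1;0)$ | none | $E_0$ |
| (b) | $(0;1)$ | $t_\infty=1$ | $0$ |
| (c) | $(1;1)$ | $t_+=1$ | $0$ |
| (d) | $(1;-1-2\sigma+i\sigma)$ | $t_\infty=9\sigma^2$ | $(3-8\sigma)E_0+(1+4\sigma)E_-$ |
| (e) | $(1;3+i)$ | $t_1=1/\sigma,\ t_\infty=10+3\sigma$ | $(1+3/\sigma)E_0$ |
| (f) | $(1;j\sigma)$, $1\le j\le k$ | $t_j=1$ | $0$ |

At each point, $\Delta=\sum_j|\delta_j||u_j|=O(\sqrt\rho)<1\le|\ell|$. Choose the phases of the $u_j$ so that $|w^*a|=\big||\varphi|-\Delta\big|$. Since $a/\ell\in U_0$, this quantity is at least $|\ell|$. Therefore $|\varphi|\ge|\ell|+\Delta$, and

$$
H(y)\ge2\sum_j|\delta_j||u_j|\quad\text{at every listed point.} \tag{19}
$$

*Step 1: $\theta=O(\nu)$.* By (15) and (19), points (a) and (b) give

$$
e\ge2g|\Im\theta|\ge0. \tag{20}
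$$

The bound on $Q$ gives

$$
\frac e\nu+\tau g\,d^T\Re x-|\theta|^2+\frac{\|x\|^2}{m}\le2\tau^2. \tag{21}
$$

Put $r=|\theta|+\tau=O(1)$. From (20) and (21),

$$
x=O(r),\qquad e=O(\nu r^2). \tag{22}
$$

Point (c) now gives $g\Re\theta\ge-O(\nu)$, and point (d) gives $g\Re\theta\le O(\nu+\sigma)$. With (20), it follows that $g|\theta|=O(\nu)$.

Suppose that $|\theta|\ge1/2$. Then $g=O(\nu)$, so $H=O(\rho^2)$ at point (e). On the other hand, $b_1=0$ and $f_1=0$ imply $\delta_1=2\sigma\theta+O(\rho^{12})$, so $|\delta_1|\ge\sigma/2$. Then (19) gives $H\ge\sqrt\sigma=\rho^{3/2}$ at that point, a contradiction.

Thus $|\theta|<1/2$. Since $e\ge0$, we have $g>1/2$, and consequently

$$
r=O(\nu),\qquad g=1+O(r^2),\qquad\Im\theta=O(\nu r^2). \tag{23}
$$

*Step 2: $\theta=O(\tau)$.* At the points (f), inequality (19) gives $2\Re\delta_j\le4gj\sigma\Re\theta+O(e)$. Substitute

$$
\delta_j=2j\sigma(\theta+b_j^Tx-\tau f_jg)+O(\rho^{12})
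$$

and divide by $4j\sigma$. Using (22), (23), and $r\ge\rho^4$, we obtain

$$
b_j^T\Re x-\tau f_j\le O(r^3+\nu r^2/\sigma+\rho^9)=O(r^2/\rho). \tag{24}
$$

These inequalities include the box constraints, so $\Re x=O(\tau+r^2/\rho)$. Since $\theta=c^Tx+O(\rho^{12})$, the same bound holds for $\Re\theta$. By (23), it also holds for $r$. But $r/\rho=O(\rho)$, so the quadratic term can be absorbed, giving $r=O(\tau)$.

*Step 3: contradiction.* Put $\hat x=\Re x/\tau=O(1)$. By (24), it violates the inequalities of $P$ by at most $O(\rho^3)$. Hoffman's bound [16] states that the distance to a nonempty rational polyhedron is at most the largest violation times a constant of polynomial bit length. Hence some $x'\in P$ satisfies $x'-\hat x=O(\rho^3)$.

We have $\theta/\tau=c^T\hat x+O(\rho)$ and $g=1+O(\rho)$. Dividing (21) by $\tau^2$ and dropping its nonnegative first and last terms gives $q(\hat x)\le2+O(\rho)$. Thus $q(x')<3$, contradicting Lemma IV.1. ∎

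### E. Passing to a Sphere and Ellipsoids

We now fix $\rho$ and allow the constants in $O(\cdot)$ to depend on it. They remain bounded by $2^{\operatorname{poly}(L)}$. Observe that replacing an uncertainty set by one at Hausdorff distance $\zeta$ changes $\sqrt v$ by at most $\zeta/\sqrt{\lambda_{\min}(R)}$.

*Proof of Theorem IV.1:* 1) Let $\omega=2^{-\operatorname{poly}(L)}$ be sufficiently small. Rounding a Cholesky factor gives a rational nonsingular $T$ with $\|(2/n)T^*T-\Phi\|\le\omega^2$. Define

$$
U_\omega=\{a:\ \|Ta\|^2=n,\ \ |\ell-1|^2\le\omega(Z_{11}+\omega),\ \ Z_{00}\ge2Z_{11}\}. \tag{25}
$$

We claim that its Hausdorff distance from $U_0$ is $O(\omega^{1/4})$.

For $a\in U_0$, multiplication by a real factor $1+O(\omega^2)$ achieves the norm constraint. The inequalities in (10) are preserved, and $|\ell-1|^2=O(\omega^4)\le\omega^2$. The scaled point therefore lies in $U_\omega$.

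Conversely, let $a\in U_\omega$. Then $a=O(1)$, $\ell=1+O(\sqrt\omega)$, and $Z_{11}\ge-\omega$. Also,

$$
Z_{01}+Z_{11}=2|\ell|^2-a^*\Phi a=O(\sqrt\omega).
$$

Hence some real symmetric $Z'=Z+O(\sqrt\omega)$ satisfies (10). Put $\Psi'=\Psi(y)+Z'-Z$, and let $\eta'$ be the smallest eigenvalue of $J^{-1/2}\Psi'J^{-1/2}$. The matrix $\Psi'-\eta'J$ is positive semidefinite and singular, so it equals $y'y'^*$ for some $y'$. Comparing imaginary parts gives $\Im(y_1'\bar y_0')=\eta'$. Thus $\Psi(y')=\Psi'$ and $(y';u)\in K$.

Likewise, $\eta$ is the smallest eigenvalue of $J^{-1/2}\Psi(y)J^{-1/2}$. Therefore $\eta'-\eta$ and $y'y'^*-yy^*$ are $O(\sqrt\omega)$. After adjusting the phase of $y'$, we have $y'-y=O(\omega^{1/4})$. Dividing $(y';u)$ by $y_0'+iy_1'$ gives a point of $U_0$ within $O(\omega^{1/4})$ of $a$. This proves the claim.

For small $\omega$, Lemmas IV.3 and IV.4 now show that the value for $U_\omega$ is at least $(\gamma_0+\gamma_1)/2$ exactly when a partition exists.

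Finally, change coordinates to $\tilde a=Ta$ and replace $R$ by $TRT^*$, which preserves the value. Write the two inequalities in (25) in the form $f(\tilde a)\le0$, and add to each a large multiple of $\|\tilde a\|^2-n$. Their quadratic parts become positive definite, while the intersection with the sphere is unchanged. Completing the squares gives two ellipsoids, the second centered at the origin.

2) Write $\|w\|_R^2=w^*Rw$. In dimension $2n$, take

$$
U_0'=U_0\times\{z:z^*R^{-1}z\le\gamma_0\}.
$$

Assign to weights $(w;w')$ the noise power $\|w\|_R^2+\Lambda^2\|w'-w\|_R^2$, and denote the resulting value by $v'$. The values $w'^*z$ fill a disc, so the worst-case response is

$$
\max\Big\{0,\ \min_{a\in U_0}|w^*a|-\sqrt{\gamma_0}\,\|w'\|_R\Big\}.
$$

If a partition exists, choosing $w'=w$ gives $\sqrt{v'}\ge\sqrt{\gamma_1}-\sqrt{\gamma_0}\ge2^{-\operatorname{poly}(L)}$. If none exists, Lemma IV.4 bounds the response by $\sqrt{\gamma_0}\|w-w'\|_R$, so $\sqrt{v'}\le1/\Lambda$. Choose $\Lambda=2^{\operatorname{poly}(L)}$ so that the ratio of these two bounds exceeds $4\cdot2^{\pi(2n)}$.

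Now repeat the construction of part 1, retaining the constraint on $z$ as a third inequality. Use the norm constraint $\|Ta\|^2+\|\omega z\|^2=2n$, where $\|T^*T/n-\Phi\|\le\omega^2$. Since $z=O(1)$, the Hausdorff estimate is unchanged. Taking $\omega$ small enough changes $\sqrt{v'}$ by at most $1/\Lambda$. The values in the two cases then still differ by a factor greater than $2^{2\pi(2n)}$. ∎

## V. WORST-CASE OPTIMAL DOUBLY CONSTRAINED BEAMFORMER

We return to (3), with $n\ge2$, $\|a_0\|^2=n$, and $\epsilon>0$. Define

$$
M(\alpha,\beta,\lambda)=\begin{pmatrix}\beta I-\alpha D&\alpha Da_0\\\alpha a_0^*D&\lambda+\alpha(\epsilon-a_0^*Da_0)-\beta n\end{pmatrix}.
$$

The SDP of Beck and Eldar maximizes $\lambda$ subject to

$$
\alpha\ge0,\qquad M(\alpha,\beta,\lambda)\preceq\begin{pmatrix}R^{-1}&0\\0&0\end{pmatrix}. \tag{26}
$$

Let $d_1\le d_2$ be the two smallest eigenvalues of $D$, and put

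$$
\psi(\mu)=\mu\big(n-a_0^*D(D-\mu I)^{-1}a_0\big)-\epsilon.
$$

Consider the semidefinite programs

$$
\begin{aligned}
v_1&=\sup\{\lambda:\ (26),\ \beta\le d_1\alpha\},\\
v_2(\mu)&=\sup\{\lambda:\ (26),\ \beta=\mu\alpha,\ \lambda\le\psi(\mu)\alpha\},\qquad d_1<\mu<d_2.
\end{aligned}
$$

**Proposition V.1:** Under these assumptions, the following statements hold.

1) The maximum of $\lambda$ subject to (26) and $n_+(M)\le1$ is attained and equals $v$.

2) If $v>0$ and a maximizer satisfies $R^{-1}+\alpha D-\beta I\succ0$, then optimal weights are
$$
w=\big(I+(\alpha D-\beta I)R\big)^{-1}Da_0. \tag{27}
$$

3) We have $v=\max\{v_1,\ \sup_{d_1<\mu<d_2}v_2(\mu)\}$. In particular, $v=v_1$ when $d_1=d_2$.

*Proof:* In the model (5), with $\alpha\ge0$, the vector $p=(-\alpha;\beta;\lambda+\alpha\epsilon-\beta n)$ satisfies $A(p)=M$ and $h(p)=\lambda$. Every feasible $\lambda$ in part 1 is therefore at most $v$.

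Under our assumptions, the extended S-lemma [1, Theorem II.1 and Proposition IV.1] states that if $|w^*a|^2\ge\lambda$ on (3), then $M(\alpha,\beta,\lambda)\preceq(w;0)(w;0)^*$ for some $\alpha\ge0$ and real $\beta$. Applying it to an optimal $w$ with $w^*Rw=1$ and $\lambda=v$ proves part 1.

For part 2, the null vector $(a;t)$ of Theorem III.2 satisfies $a\ne0$ and $(R^{-1}+\alpha D-\beta I)a=t\alpha Da_0$. Thus $R^{-1}a$ is a nonzero multiple of (27).

For part 3, the condition $\beta\le d_1\alpha$ makes the leading block of $M$ negative semidefinite, so $n_+(M)\le1$. If $\alpha>0$ and $d_1<\mu=\beta/\alpha<d_2$, that block has exactly one positive eigenvalue, and its Schur complement is $\lambda-\alpha\psi(\mu)$. In this case, $n_+(M)\le1$ is equivalent to $\lambda\le\alpha\psi(\mu)$. Hence $v_1\le v$ and $v_2(\mu)\le v$.

Since $v_1\ge0$, it remains to consider $v>0$. Take a maximizer in part 1. If $\alpha=0$, then (26) forces $\beta>0$, so $n_+(M)\ge n\ge2$. Thus $\alpha>0$. Replacing $(\beta,\lambda)$ by $(\beta-t,\lambda-nt)$ subtracts $\operatorname{diag}(tI,0)$ from $M$ and preserves feasibility. For small $t>0$, the new ratio $\beta/\alpha$ is not an eigenvalue of $D$, and the inertia condition forces it below $d_2$. The new point is therefore feasible for $v_1$ or for some $v_2(\mu)$. Letting $t\downarrow0$ completes the proof. ∎

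Formula (27) is the GDCR formula evaluated at different multipliers. The remaining nonconvexity of (WC) is confined to one scalar between the two smallest eigenvalues of $D$.

### A. Numerical Examples

*1) Example 1:* The second example of [1] has $n=2$, $\epsilon=1$, and

$$
R=\begin{pmatrix}2&-0.5\\-0.5&0.25\end{pmatrix},\qquad D=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad a_0=\begin{pmatrix}1\\1\end{pmatrix}.
$$

The GDCR weights are proportional to the principal eigenvector of $R$, approximately $(0.9665;-0.2567)$, and $v_{\rm C}=0.9377$. The orthogonal vector of norm $\sqrt2$, approximately $\sqrt2\,(0.2567;0.9665)$, has coordinate sum $1.73$ and so belongs to $U$. The GDCR beamformer therefore cancels an admissible signal completely.

In contrast, $w=a_0$ has $|w^*a|\ge1$ on $U$ and $w^*Rw=5/4$, so it guarantees $0.8$. Theorem III.1 shows that this is optimal. Up to phase, $U$ is described by $\|a\|^2=2$ and $1\le|a_0^*a|^2\le4$, so we may take $A(p)=p_1I+p_2a_0a_0^*$.

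- If $p_1>0$, the inertia condition gives $p_1+2p_2\le0$, and $h(p)\le2p_1+4p_2\le0$.
- If $p_1\le0$, testing $A(p)\preceq R^{-1}$ on $(1.2;-0.2)$ gives $1.48p_1+p_2\le0.8$. Hence $h(p)\le2p_1+p_2\le0.8$.

*2) Example 2:* This example shows that the search over $\mu$ cannot be omitted. Take

$$
R=\operatorname{diag}(2,1),\qquad D=\operatorname{diag}(1,0),\qquad a_0=(1;1),\qquad\epsilon=1/25.
$$

On $U$, the modulus $|a_1|$ ranges over $[0.8,1.2]$, we have $|a_2|^2=2-|a_1|^2$, and the phase of $a_2$ is arbitrary. If $S(w)>0$, the quantity $|w_1||a_1|-|w_2||a_2|$ has constant sign on $U$.

A positive sign gives $S(w)\le0.8^2/2=0.32$. This includes all weights satisfying the usual convex constraint $\Re(w^*a)\ge1$ on $U$. A negative sign gives $S(w)\le2-1.2^2=0.56$, with equality at $w=(0;1)$.

Thus $v=0.56$. It is attained in Proposition V.1 by $(\alpha,\beta,\lambda)=(6,1,0.56)$, for which $\mu=1/6$ and $\lambda=\alpha\psi(\mu)$. Testing (26) on $(0.8;0;1)$ shows that $v_1\le0.32$. The GDCR weights are $(0.6;\sqrt{0.56})$, up to the phase of the second entry, and again have $S(w)=0$.
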